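# A Short Proof that Approximate Second-Price Throttling Equilibria Are PPAD-Hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Kroer and Kumar proved that, for some constant $\delta>0$, finding a $\delta$-approximate throttling equilibrium in second-price auctions is PPAD-hard, even with at most three non-zero bids per good. We give a simpler proof from the same starting point, the hardness of threshold games. In our reduction the participation probabilities are themselves the strategies of the threshold game, and the analysis consists of one payment computation and two short cases. The gadget rearranges Liu's blocker construction so that a single budget constraint subtracts the threshold. It also yields a further result for every fixed $k\ge3$ and rational $\delta\in(0,1)$. With at most $k$ non-zero bids per good, the problem is PPAD-hard if $\delta^{k-2}<1-\delta$ and solvable in polynomial time if $\delta^{k-2}>1-\delta$.

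## 1 Introduction

An advertiser on a large platform is eligible for far more auctions than she can afford to win. Under *throttling*, the platform keeps her within budget by entering her into each auction only with some probability. These probabilities interact, since one advertiser's presence changes what the others win and pay. Chen, Kroer and Kumar (2021) studied the resulting *throttling equilibria*, in which nobody overspends and nobody is held back while she has money left.

Their central hardness theorem concerns second-price auctions. Approximating an equilibrium within some constant is PPAD-hard, even when each good receives at most three non-zero bids. Unless PPAD has polynomial-time algorithms, no efficient rule for updating the probabilities can therefore stabilize every such market. This paper gives a short proof of that theorem.

### 1.1 Main Contributions

**A short proof.** We prove the theorem in full, including the three-bid restriction (Theorem 2). The only outside result used is the PPAD-hardness of threshold games, on which the original proof also rests. In a threshold game, a player must play near $0$ when the sum $s$ of her inputs is clearly above $1/2$, and near $1$ when it is clearly below. We give her a tiny budget and place above her a blocking buyer who can afford to absorb only $1/2$ of that sum. Any overflow $s-1/2$ is charged to the player and forces her to throttle heavily. The whole argument is in Section 3.1.

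**The range of hard parameters.** For fixed $k\ge3$ and rational $\delta\in(0,1)$, the second-price problem with at most $k$ non-zero bids per good is PPAD-hard when $\delta^{k-2}<1-\delta$. It is solvable in polynomial time when $\delta^{k-2}>1-\delta$ (Theorem 7). For three bids the boundary is $\delta=1/2$, a value we do not settle. To our knowledge this result is new. The short proof does not depend on it.

### 1.2 Comparison with Earlier Proofs

Chen, Kroer and Kumar (2021) also use two buyers per node of a threshold game, and bids at two different scales. In their gadget, the payment that measures a node's input is multiplied by the product of the two buyers' probabilities. A separate reciprocal good controls this product. Its analysis requires lower bounds on both probabilities and a two-sided estimate of the payments along outgoing edges. Our reduction needs none of these steps.

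The closest gadget is due to Liu (2026), who reduces from Pure-Circuit and proves hardness for every constant $\delta\in(0,1)$. His instances have $O(H^{-1}(1+\log(1/H)))$ bids per good, where $H=1-\delta$. The layout of our goods already appears there. Blockers outbid the target of an edge, the target outbids the source, and a second kind of good ties the blockers to the source.

Liu assigns blockers to the *source* and uses them to widen the ratio between a low and a high signal. A further layer of argument turns that ratio into logic gates. Specializing to one blocker would give three bids per good, but would keep both layers. We instead assign one blocker to the *target*, shared by all incoming edges. Her budget constraint then compares the sum of the inputs with $1/2$, which is exactly the test a threshold game asks for.

| Proof | Value of a node | Steps after computing payments |
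|---|---|---|
| Chen, Kroer and Kumar | $\min\{2(1-\theta),1\}$ | Lower bounds on probabilities, side-payment bounds, reciprocal estimates, truncation estimate, two cases |
| Liu | $\theta$ rounded to $0$, $1$ or $\bot$ | Signal gap, budget forcing, ambiguity intervals, parameter inequalities, three gate types |
| This paper | $\theta$ itself | Two cases |

### 1.3 Additional Related Work

Papadimitriou and Peng (2021) introduced threshold games. Deligkas et al. (2024a) introduced Pure-Circuit and used it to show that threshold games are hard for every $\epsilon<1/6$. As Liu observes, this makes the original three-bid reduction work for every $\delta<1/19$.

Shimizu (2026) and Huang, Liu and Yan (2026) prove that computing an *exact* second-price throttling equilibrium is FIXP-complete, the latter with three bids per good. For pacing, which scales bids instead of randomizing participation, see Chen and Li (2025) and Liu (2026).

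## 2 Model

We use the second-price model of Chen, Kroer and Kumar (2021). A *throttling game* has $n$ buyers, $m$ goods, rational bids $b_{ij}\ge0$ and rational budgets $B_i>0$. Buyer $i$ participates with probability $\theta_i$, independently of the others. Each good goes to its highest participating bidder, with ties broken in a fixed order. She pays the next participating bid, or zero if there is none.

Write $i\succ_j\ell$ if $i$ ranks above $\ell$ on good $j$. The *cost* of buyer $i$ is her expected total payment when she participates:

$$
c_i=\sum_j\ \sum_{\ell:\ i\succ_j\ell} b_{\ell j}\,\theta_\ell\prod_{i'\ne i:\ i'\succ_j\ell}(1-\theta_{i'}). \tag{1}
$$

Her expected spending is $\theta_ic_i$. Zero bids have no effect on any cost.

**Definition 1 (Approximate Throttling Equilibrium).** A vector $\theta\in[0,1]^n$ is a *$\delta$-approximate throttling equilibrium* if, for every buyer $i$,

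1. $\theta_ic_i\le B_i$, and
2. $\theta_ic_i<(1-\delta)B_i$ implies $\theta_i\ge1-\delta$.

Our reductions use the second condition only through the consequence

$$
c_i\le B_i\quad\Longrightarrow\quad\theta_i\ge1-\delta. \tag{2}
$$

Indeed, a buyer with $c_i\le B_i$ and $\theta_i<1-\delta$ would spend less than $(1-\delta)B_i$, violating that condition.

## 3 Complexity of Throttling in Second-Price Auctions

We first prove the hardness theorem. We then ask how large $\delta$ can be for a given number of bids per good.

### 3.1 PPAD-Hardness with Three Bids Per Good

Informally, the theorem says that balancing the budgets even roughly is as hard as finding an approximate Brouwer fixed point.

**Theorem 2 (Chen, Kroer and Kumar 2021).** *For some constant $\delta\in(0,1)$, it is PPAD-hard to find a $\delta$-approximate throttling equilibrium in second-price auctions, even if every good has at most three non-zero bids.*

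We reduce from the following problem.

**Definition 3 (Threshold Game).** A *threshold game* is a directed graph $(V,E)$ without loops. For $x\in[0,1]^V$, let $s_v=\sum_{(u,v)\in E}x_u$. The vector $x$ is an *$\epsilon$-approximate equilibrium* if every node $v$ satisfies

$$
s_v>\tfrac12+\epsilon\ \Longrightarrow\ x_v\le\epsilon,
\qquad\qquad
s_v<\tfrac12-\epsilon\ \Longrightarrow\ x_v\ge1-\epsilon.
$$

**Theorem 4 (Papadimitriou and Peng 2021, Theorem 4.7; Deligkas et al. 2024a).** *For some rational constant $\epsilon\in(0,1/2)$, it is PPAD-hard to find an $\epsilon$-approximate equilibrium of a threshold game with in-degrees at most three. In fact, any positive $\epsilon<1/6$ will do.*

The idea is as follows. A blocker who participates with probability $a$ splits the input sum $s$ into two parts. The part $as$ is charged to the blocker, whose budget caps it at $1/2$. The remainder $s-as$ is the cost of the buyer who represents the node.

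**Construction.** Fix $\epsilon$ and a threshold game as in Theorem 4. Set $\delta=2\epsilon^2\le\epsilon$ and $M=6/\epsilon$. Each node $v$ gets two buyers:

- a *node buyer* $X(v)$ with budget $\epsilon^2$;
- a *blocker* $A(v)$ with budget $M/2$.

Each edge $(u,v)$ gets two goods, whose only non-zero bids are these:

| | $X(u)$ | $X(v)$ | $A(v)$ |
|---|:-:|:-:|:-:|
| cheap good | $1$ | $2$ | $3$ |
| expensive good | $M$ | | $M+1$ |

The game can be built in polynomial time and has at most three non-zero bids per good. Theorem 2 therefore follows from the next lemma.

**Lemma 5.** *If $\theta$ is a $\delta$-approximate throttling equilibrium of this game, then $x_v=\theta_{X(v)}$ defines an $\epsilon$-approximate equilibrium of the threshold game.*

**Proof.** Fix a node $v$, and write $a=\theta_{A(v)}$ and $s=s_v$.

Buyer $X(v)$ pays nothing on outgoing edges, where hers is the lowest non-zero bid. When she participates, she pays $1$ on an incoming edge $(u,v)$ if $A(v)$ is absent and $X(u)$ is present, and nothing otherwise. Each of the at most three incoming edges $(u,v)$ costs the blocker $Mx_u$ on the expensive good and at most $2$ on the cheap good. Hence

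$$
c_{X(v)}=(1-a)s,\qquad\qquad Ms\ \le\ c_{A(v)}\ \le\ Ms+6=M(s+\epsilon).
$$

*Suppose $s>1/2+\epsilon$.* The blocker's budget gives $as\le1/2$, so $c_{X(v)}=s-as>\epsilon$. Since $X(v)$ has budget $\epsilon^2$, we get $x_v\le\epsilon$.

*Suppose $s<1/2-\epsilon$.* Then $c_{A(v)}\le M/2$, so $a\ge1-\delta$ by (2). Thus $c_{X(v)}\le\delta/2=\epsilon^2$, and (2) gives $x_v\ge1-\delta\ge1-\epsilon$. $\square$

This completes the proof of Theorem 2. Taking $\epsilon$ close to $1/6$ gives hardness for every positive $\delta<1/18$.

### 3.2 PPAD Membership

The problem in Theorem 2 is in fact PPAD-complete. For convenience we recall the membership argument of Chen, Kroer and Kumar.

**Theorem 6 (Chen, Kroer and Kumar 2021).** *For rational $\delta\in(0,1)$, finding a $\delta$-approximate throttling equilibrium in second-price auctions is in PPAD.*

**Proof.** We use a standard fact (Etessami and Yannakakis 2010). Suppose $f:[0,1]^n\to[0,1]^n$ is computable in polynomial time and has a Lipschitz constant of polynomial bit length. Then, given rational $\gamma>0$, finding $\theta$ with $\|f(\theta)-\theta\|_\infty\le\gamma$ is in PPAD.

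Let $C=1+\sum_{i,j}b_{ij}$, $B_i'=(1-\delta/2)B_i$ and $f_i(\theta)=B_i'/\max\{B_i',c_i\}$. Each $c_i$ is multilinear with values in $[0,C]$, so $f_i$ is $(nC/B_i')$-Lipschitz. Apply the fact with $\gamma=\min\{\delta,\ \delta\min_iB_i/(2C)\}$.

Then $\theta_ic_i$ is within $\delta B_i/2$ of $f_i(\theta)c_i=\min\{c_i,B_i'\}$, so every budget holds. If $c_i\ge B_i'$, buyer $i$ spends at least $(1-\delta)B_i$. Otherwise $f_i(\theta)=1$, and so $\theta_i\ge1-\delta$. $\square$

### 3.3 The Approximation Boundary with $k$ Bids Per Good

A good with $k$ bids has room for $k-2$ blockers. If their costs are within their budgets, they are all absent with probability at most $\delta^{k-2}$. Our gadget amplifies signals whenever this is less than the guaranteed participation level $1-\delta$. When it is greater, an algorithm can afford to ignore blocking altogether.

**Theorem 7.** *Fix an integer $k\ge3$ and a rational $\delta\in(0,1)$. For second-price throttling games with at most $k$ non-zero bids per good, finding a $\delta$-approximate throttling equilibrium is*

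*(a) PPAD-hard if $\delta^{k-2}<1-\delta$;*

*(b) solvable in polynomial time if $\delta^{k-2}>1-\delta$.*

The proof is in Appendix A. Part (a) recovers Liu's hardness for every constant $\delta\in(0,1)$, with the same order of bids per good. Part (b) shows that this order is necessary as $\delta\to1$, unless PPAD has polynomial-time algorithms.

## 4 Conclusion and Future Work

A blocker's budget constraint subtracts a constant from a sum of participation probabilities, and this suffices to simulate a threshold game. Theorem 7 leaves only the case $\delta^{k-2}=1-\delta$. By the rational root theorem, its only solution with rational $\delta\in(0,1)$ is $k=3$, $\delta=1/2$. We do not know the complexity of that case.

## Appendix A: Proof of Theorem 7

Nothing in this appendix is needed for Theorem 2. Throughout, $r=k-2$ and $h=1-\delta$.

### A.1 Hardness when $\delta^r<h$

A *Pure-Circuit* instance consists of nodes and gates. Each gate involves three distinct nodes, and each node is the output of exactly one gate. A solution assigns $0$, $1$ or $\bot$ to every node, subject to these rules:

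- **NOR**, with inputs $u,v$ and output $w$. If both inputs are $0$, the output is $1$. If some input is $1$, the output is $0$.
- **PURIFY**, with input $u$ and outputs $v,w$. At least one output lies in $\{0,1\}$. If the input lies in $\{0,1\}$, both outputs equal it.

Finding a solution is PPAD-complete (Deligkas et al. 2024a, Theorem 2.1). We build the gates from chains of inverters, using two different thresholds for PURIFY. Both devices are familiar from earlier reductions, such as Deligkas et al. (2024a, 2024b).

**The gadget with $r$ blockers.** Take a loop-free directed graph with in-degrees at most two and a rational threshold $t_v>0$ at each node. Put $M_v=6/t_v$. Node $v$ gets a buyer $X(v)$ with budget $\delta^rt_v$, and $r$ blockers with budget $12$ each. Each edge $(u,v)$ gets

- one cheap good, on which $X(u)$ bids $1$, $X(v)$ bids $2$ and every blocker of $v$ bids $3$;
- for each blocker of $v$, one expensive good, on which $X(u)$ bids $M_v$ and that blocker bids $M_v+1$.

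Every good has at most $k$ non-zero bids. Since $\delta^r<h$, we can fix an integer $K>2r$ such that

$$
\frac{\delta^r}{R-2r}\le\frac{h}{R+1}\qquad\text{for all }R\ge K. \tag{3}
$$

Given a $\delta$-approximate throttling equilibrium, define $x_v=\theta_{X(v)}$ and $s_v$ as before.

**Lemma 8.** *If $s_v\le t_v$, then $x_v\ge h$. If $s_v\ge Rt_v$ with $R\ge K$, then $x_v\le h/(R+1)$.*

**Proof.** Let $a_1,\dots,a_r$ be the participation probabilities of the blockers of $v$. As in Lemma 5, $c_{X(v)}=s_v\prod_p(1-a_p)$. A blocker pays at most $3$ on each of at most two cheap goods, so her cost lies in $[M_vs_v,\ M_vs_v+6]$.

If $s_v\le t_v$, each blocker has cost at most $12$, so $a_p\ge1-\delta$ by (2). Then $c_{X(v)}\le\delta^rt_v$, and (2) gives $x_v\ge h$.

Now suppose $s_v\ge Rt_v$. The blockers' budgets give $a_ps_v\le2t_v$, so

$$
c_{X(v)}\ \ge\ s_v-\sum_pa_ps_v\ \ge\ (R-2r)\,t_v .
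$$

The budget of $X(v)$ and (3) yield $x_v\le h/(R+1)$. $\square$

**Chains.** A *$t$-chain* is a directed path on nodes $1,\dots,L$, where $L\in\{K^2,K^2+1\}$. Node $1$ has threshold $t$ and receives the chain's inputs, whose sum we call $s$. Each node $p\ge2$ has threshold $h/(K+p-1)$ and has node $p-1$ as its only in-neighbour.

Call node $p$ *high* if $x_p\ge h$, and *low* if $x_p\le h/(K+p)$. By Lemma 8, node $1$ is high if $s\le t$ and low if $s\ge Kt$. The same lemma shows that a high node is followed by a low one, and a low node by a high one.

Give the last node the value $1$ if $x_L\ge h$, the value $0$ if $x_L\le h/K^2$, and the value $\bot$ otherwise. Since $L\ge K^2$, its value is forced as follows:

| | $s\le t$ | $s\ge Kt$ |
|---|:-:|:-:|
| $L$ odd | $1$ | $0$ |
| $L$ even | $0$ | $1$ |

**Gates.** Given a Pure-Circuit instance, make each of its nodes the last node of its own chain. The inputs of that chain are the inputs of the gate that outputs the node.

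For NOR, use an odd $(h/K)$-chain. If both inputs have value $0$, then $s\le2h/K^2\le t$, so the output is $1$. If some input has value $1$, then $s\ge h=Kt$, so the output is $0$.

For PURIFY, use an even $(h/K^2)$-chain for $v$ and an even $(h/K)$-chain for $w$. If $x_u\le h/K^2$, both outputs are $0$. If $x_u\ge h$, both are $1$. In every case, either $x_u\ge h/K$ and $v$ has value $1$, or $x_u\le h/K$ and $w$ has value $0$.

The values therefore solve the instance. Since $K$ is a constant, the reduction takes polynomial time. This proves part (a). $\square$

### A.2 An Algorithm when $\delta^r>h$

Dropping the products from (1) gives a linear form with non-negative coefficients,

$$
\bar c_i=\sum_j\ \sum_{\ell:\ i\succ_j\ell}b_{\ell j}\,\theta_\ell .
$$

A term of (1) with $b_{\ell j}>0$ has at most $r$ factors $1-\theta_{i'}$. Consequently,

$$
\delta^r\,\bar c_i\ \le\ c_i\ \le\ \bar c_i\qquad\text{for all }\theta\in[0,h]^n. \tag{4}
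$$

We apply the update rule of Chen, Kroer and Kumar's two-bid algorithm to these linear costs. The analysis below adapts theirs.

Fix a rational $\rho\in(0,1)$ with $\rho^3\delta^r\ge h$, and write $q_i=\theta_i\bar c_i/B_i$. Let $Z\ge0$ be the least integer with $\rho^Z\sum_{i,j}b_{ij}\le\min_iB_i$. Start from $\theta_i=h\rho^Z$ for all $i$, and perform $Z$ rounds of two steps:

1. Simultaneously *raise* every buyer with $\theta_i<h$ and $q_i\le\rho^2$, replacing $\theta_i$ by $\theta_i/\rho$.
2. Simultaneously *lower* every buyer who now has $q_i>1$, replacing $\theta_i$ by $\rho\theta_i$.

Each $\theta_i$ always equals $h\rho^z$ for an integer $z\in[0,2Z]$, and $Z$ is polynomial in the input length. So $\theta$ stays in $[0,h]^n$ and the running time is polynomial.

*Every round ends with all $q_i\le1$.* This bound holds initially. Step 1 multiplies each $\bar c_i$ by at most $1/\rho$, so afterwards $q_i\le1$ for raised buyers and $q_i\le1/\rho$ for the rest. Step 2 increases no $\bar c_i$, so it restores $q_i\le1$.

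*At the end, no buyer is starved,* where *starved* means $\theta_i<h$ and $q_i\le\rho^3$. Suppose buyer $i$ is starved after some round. Step 1 does not decrease $\bar c_i$, and step 2 multiplies it by at least $\rho$. Had she been lowered, she would have ended the round with $q_i>\rho^2$, so she was not lowered. She therefore began the round with $\theta_i<h$ and $q_i\le\rho^2$, and was raised. It follows that $q_i$ did not decrease over the round, so she was already starved when it began. By backward induction, a buyer starved after round $Z$ was raised $Z$ times and never lowered. This gives $\theta_i=h$, a contradiction.

By (4), the final vector respects every budget, and every buyer with $\theta_i<1-\delta$ spends at least $\delta^r\rho^3B_i\ge(1-\delta)B_i$. It is thus a $\delta$-approximate throttling equilibrium, which proves part (b). $\square$
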